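\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{H\!\!}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Limit of Acceleration from Sparse Gradients\\ in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AMSGrad and its optimistic variant are analyzed under bounded gradients, and are expected to do best when the gradients are sparse. We determine how much these two properties can be worth in nonconvex optimization. For an $L$-smooth objective with initial gap $\Delta$, the classical cost of an $\eps$-stationary point is $K=L\Delta/\eps^2$ gradients. We show that if the gradients have norm at most $M$ and at most $s$ nonzero entries, the optimal dimension-free cost for large $K$ is $(\log K)^{\Theta(s)}$. If only the stochastic gradients are sparse, it is $(\log K)^{\Theta(sM^2/\eps^2)}$. The upper bounds come from an active-set method that prices coordinates by seniority. The lower bounds hold for all randomized algorithms, and hence for every gradient predictor. They rest on a construction in dimension $d$ that forces $(\log K)^{\Omega(d)}$ queries just to halve the a priori bound on the gradient.
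\end{abstract}

\section{Introduction}

Neural networks are usually trained with coordinatewise adaptive methods such as \textsc{AdaGrad}~\cite{duchi}, \textsc{Adam}~\cite{adam} and \textsc{AMSGrad}~\cite{reddi}. The analyses of these methods assume bounded gradients, and the usual explanation of their speed is that the gradients are sparse. Wang, Li, Karimi and Li~\cite{wang} add a prediction of the next gradient to obtain \textsc{OPT-AMSGrad}, and list sparsity first among its sources of acceleration. Their nonconvex guarantee, however, does not involve sparsity. It calls for a number of iterations polynomial in the dimension $d$, the smoothness constant $L$ and the initial gap $\Delta$.

In this paper, we ask how far any method can improve the dependence on $d$, $L$ and $\Delta$ when the gradients are bounded and sparse.

The benchmark is the theorem of Carmon, Duchi, Hinder and Sidford~\cite{carmon}: a point with $\|\nabla f(w)\|\le\eps$ costs $\Theta(K)$ queries, where
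$$K:=L\Delta/\eps^2 .$$
Their hard function has gradients of size $\sqrt{L\Delta}$. It does not address a gradient bound $M\ll\sqrt{L\Delta}$, which is the case for a Lipschitz loss with sharp corners. We find that sparsity then reduces the dependence on $K$ exponentially.

\vspace{0.1in}
Our \textbf{contributions} are the following:
\begin{itemize}
\item We give an algorithm whose cost is \emph{polylogarithmic} in $K$ and \emph{independent of the dimension}. It needs only stochastic gradients. The support of the gradient may change from point to point, and a bound in any $\ell_p$ norm with $p<2$ is enough sparsity.
\item We prove a \emph{lower bound} of $(\log K)^{\Omega(d)}$ queries in dimension $d$ for all randomized algorithms, even when $M=2\eps$.
\item The two bounds \emph{match} up to a constant factor in the exponent. For $s$-sparse gradients, with $s$ between a large constant and a small power of $\log K$, the optimal number $Q$ of queries satisfies
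$$\log Q=\Theta\Big(\min\Big\{\log K,\ s\log\Big(\frac M\eps\log K\Big)\Big\}\Big).$$
\end{itemize}
These results describe a limit, and the algorithm is not meant for practice. The gain occurs when $L\Delta/M^2$ is large. There is none when $\eps\to0$ with all other parameters fixed.

\vspace{0.1in}
\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and $\BB(x,r)$ for a closed Euclidean ball. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to positive absolute constants unless stated otherwise.

\section{Preliminaries}

\textbf{Oracle complexity.}\hspace{0.1cm}
We consider $f:\R^d\to\R$ under the following assumptions. They are the smoothness and bounded-gradient assumptions of~\cite{wang}, stated for a general gradient oracle.
\begin{assumption}\label{h1}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
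\end{assumption}
\begin{assumption}\label{h2}
A query at $w$ returns $g(w,\xi)$ for a fresh sample $\xi$, where $\EE[g(w,\xi)]=\nabla f(w)$ and $\|g(w,\xi)\|\le M$.
\end{assumption}
The \emph{exact oracle} returns $f(w)$ and $\nabla f(w)$, and H\ref{h2} then means $\|\nabla f\|\le M$. A point is \emph{$\eps$-stationary} if $\|\nabla f(w)\|\le\eps$. The \emph{complexity} of a class of problems is the least number of queries with which a randomized algorithm outputs such a point with probability at least $2/3$ on every member of the class. The output counts as a query. The dimension is unrestricted unless we specify it.

\vspace{0.1in}
\textbf{Optimistic adaptive methods.}\hspace{0.1cm}
\textsc{OPT-AMSGrad} follows each \textsc{AMSGrad} step with a second step that uses a guess of the next gradient. For bounded iterates and guesses at an acute angle to the gradients, Theorem~2 of~\cite{wang} bounds the expected squared gradient norm after $T$ iterations by $\tilde C_1\sqrt{d/T}+\tilde C_2/T$. The constant $\tilde C_1$ grows linearly with $L$ and $\Delta$. A guess computed from earlier oracle answers is part of the algorithm, so our lower bounds cover it.

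\section{\textsc{Seniority-Descent} Algorithm}

Suppose that at every point at most $m$ partial derivatives exceed $\lambda$ in absolute value. Then a minimizer of $f+3\lambda\|\cdot\|_1$ over a coordinate subspace is $m$-sparse. We can therefore keep a list of $m$ coordinates, add one with a large derivative, optimize over the list, and drop a coordinate that has vanished. The difficulty is that an exchange need not decrease the objective by much more than $\lambda^2/L$.

We resolve this by charging older coordinates a lower price. When a coordinate leaves, all younger ones move up the list and become cheaper. We will show that this discount is a fixed fraction of \emph{all the progress made since the older part of the list last changed}. Progress then compounds geometrically.

Set
$$\eta=\frac{\lambda}{2m+3},\qquad \kappa_j=2j\eta,\qquad \zeta=\frac{\lambda^2}{4(m+1)L},\qquad n=\Big\lceil\log_2\frac\Delta\zeta\Big\rceil,\qquad \alpha=\frac{\eta}{6n}.$$
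For an ordered list $S=(i_1,\dots,i_{|S|})$ of at most $m+1$ coordinates, let $V_S$ be their span, and define on $V_S$
$$\Phi_S(w)=f(w)+\sum_{j=1}^{|S|}(3\lambda+\kappa_j)\,|w_{i_j}| .$$
Note that $\kappa_j+\eta\le\lambda$, so all prices lie in $[3\lambda,4\lambda]$.

\begin{algorithm}[H]
\caption{\textsc{Seniority-Descent}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Init: $w=0$ and $S$ empty.
\LOOP
\STATE Get $\hat g$ with $\|\hat g-\nabla f(w)\|\le\lambda/8$. If $\|\hat g\|_\infty\le7\lambda$, return $w$.
\IF{$|S|\le m$}
\STATE Let $i$ maximize $|\hat g_i|$. Append $i$ to $S$. Set $j=|S|$ and $w_i=-\mathrm{sign}(\hat g_i)\lambda/L$.
\ELSE
\STATE Let $i\in S$ minimize $|\hat g_i|$, and let $j$ be its position. Set $w_i=0$, then delete $i$ from $S$.
\ENDIF
\STATE $w=\textsc{Search}(S,w,\kappa_j)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Search}(S,y_0,\kappa)$}\label{alg:search}
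\begin{algorithmic}[1]
\FOR{$r=1$ to $n$}
\STATE Set $\Delta_r=2^{-r}\Delta$, $\ \mu_r=\kappa+r\eta/n$, and $\Psi_r(z)=\Phi_S(z)+\mu_r\|z-y_{r-1}\|_1$.
\STATE In the $\ell_1$ ball of $V_S$ with center $y_{r-1}$ and radius $2n\Delta_r/\eta$, take a maximal set that contains the center and is $\Delta_r/(6M)$-separated in $\ell_1$.
\STATE For each $z$ in this set, estimate $f(z)-f(y_{r-1})$ to within $\alpha\|z-y_{r-1}\|_1$.
\STATE Let $y_r$ minimize the resulting estimate of $\Psi_r(z)-\Psi_r(y_{r-1})$.
\ENDFOR
\STATE Return $y_n$.
\end{algorithmic}
\end{algorithm}

Minimizing $\Phi_S$ globally would be too expensive, so \textsc{Search} returns an approximate minimizer in the sense of Ekeland~\cite{ekeland}. Each estimate is read from the exact oracle or obtained by averaging stochastic gradients.

\section{Complexity Analysis}

We state the upper bound, then the lower bounds, and then combine them. All proofs are in the Appendix.

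\subsection{Upper Bound}

We may assume $M\ge8\lambda$ and $L\Delta\ge32\lambda^2$, since otherwise $\|\nabla f(0)\|\le 8\lambda$.

\begin{Lemma}\label{lem:search}
Let $y_0\in V_S$, $\Phi_S(y_0)\le f(0)$ and $0\le\kappa\le\lambda-\eta$. The output $y$ of Algorithm~\ref{alg:search} satisfies
\begin{align}
\Phi_S(y)&\le\Phi_S(y_0)-\kappa\|y-y_0\|_1,\label{eq:rate}\\
\Phi_S(y)&\le\Phi_S(z)+(\kappa+\eta)\|z-y\|_1+\zeta\qquad\text{for all }z\in V_S.\label{eq:cert}
\end{align}
\end{Lemma}

\begin{Theorem}\label{thm:upper}
Assume H\ref{h1} and H\ref{h2}, and that at every point at most $m\ge1$ entries of $\nabla f$ exceed $\lambda$ in absolute value. With probability at least $2/3$, Algorithm~\ref{alg:main} returns $w$ with $\|\nabla f(w)\|_\infty\le8\lambda$ after
$$\Big(\frac{mM}{\lambda}\,\log\frac{L\Delta}{\lambda^2}\Big)^{O(m)}$$
queries. With the exact oracle it is deterministic and always succeeds.
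\end{Theorem}

\subsection{Lower Bounds}

\textbf{More notations.}\hspace{0.1in}
A \emph{$\rho$-query} at $x$ returns the restriction of a function to $\BB(x,\rho)$. A random function $G$ is \emph{$(T,\rho,\delta)$-hard} if every algorithm that makes at most $T$ such queries has, with probability at least $0.9$, $\|\nabla G\|\ge\delta$ at all its query points.

The construction has three stages. The first is a long hidden path whose walls are steeper than its floor by a factor of only $O(b^3)$.

\begin{Lemma}\label{lem:path}
For integers $k\ge8$ and $b\ge200$, there is a $(b^{\lfloor k/8\rfloor},b^{-O(1)},1/4)$-hard function $G:\R^k\to\R$ with $\|\nabla G\|\le32b^3$. Its smoothness constant and its gap $G(0)-\inf G$ are at most $b^{O(k)}$.
\end{Lemma}

The second stage is a bounded function whose minima, maxima and saddles are all hidden.

\begin{Lemma}\label{lem:wave}
For integers $k\ge8$ and $b\ge100k$, there are $J=b^{O(k)}$ and a $(b^{\lfloor k/8\rfloor},1/J,b^{-4})$-hard function $\Gamma:\R^{2k}\to[-J,J]$ such that $\|\nabla\Gamma\|\le1$ and $\nabla\Gamma$ is $J$-Lipschitz.
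\end{Lemma}

So far the gradient bound exceeds the accuracy by a factor $b^4$. The third stage reduces this factor to $2$. It adds finer and finer copies of $\Gamma$, each oscillating perpendicularly to the current gradient. By Pythagoras, this raises the gradient norm wherever an algorithm is able to look.

\begin{Lemma}\label{lem:amplify}
For integers $k\ge C$ and $b\ge100k$, there is a random $F:\R^{8k}\to\R$ with $\|\nabla F\|\le2$ whose smoothness constant and gap have product at most $\exp(b^{18})$. Every algorithm that makes at most $b^{\lfloor k/8\rfloor-17}$ exact queries has, with probability at least $0.9$, $\|\nabla F\|>1$ at all its query points.
\end{Lemma}

\begin{Theorem}\label{thm:lower}
Let $Q$ be the complexity of the functions on $\R^d$ that satisfy H\ref{h1} and H\ref{h2}, with the exact oracle.
\begin{itemize}
\item[(a)] If $d\ge8$, $M\ge C\eps$ and $K\ge C$, then $Q\ge\min\{K,(M/\eps)^d\}^{c}$.
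\item[(b)] If $d\ge C$, $M\ge2\eps$ and $\log K\ge d^{\,C}$, then $Q\ge(\log K)^{cd}$.
\end{itemize}
\end{Theorem}

\subsection{Optimal Complexity under Sparsity}

\begin{Corollary}\label{cor:one}
Let $M\ge2\eps$ and $C\le s\le(\log K)^c$. With the exact oracle, the complexity $Q$ of the functions that satisfy H\ref{h1} and H\ref{h2} and have $s$-sparse gradients obeys
$$\log Q=\Theta\Big(\min\Big\{\log K,\ s\log\Big(\frac M\eps\log K\Big)\Big\}\Big).$$
\end{Corollary}

\begin{Corollary}\label{cor:two}
Assume H\ref{h1}, H\ref{h2} and $M\ge2\eps$. In each setting below, if $m_*\ge C$ and $\log K\ge(m_*M/\eps)^C$, the complexity is $(\log K)^{\Theta(m_*)}$. In \textup{(iii)} the constants depend on $p$.
\begin{center}\upshape
\begin{tabular}{llc}
\hline
& Setting & $m_*$\\
\hline
(i) & $\nabla f(w)$ is $s$-sparse & $s$\\
(ii) & $g(w,\xi)$ is $s$-sparse & $sM^2/\eps^2$\\
(iii) & $\|\nabla f(w)\|_p\le M$, where $1\le p<2$ & $(M/\eps)^{2p/(2-p)}$\\
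(iv) & no sparsity, and the goal is $\|\nabla f(w)\|_\infty\le\eps$ & $M^2/\eps^2$\\
\hline
\end{tabular}
\end{center}
\end{Corollary}

Setting (ii) is the one that motivates adaptive methods. It includes a linear model on bounded $s$-sparse features with any smooth Lipschitz loss that is bounded below, although the full gradient may be dense. Setting (iv) adds no assumption to those of~\cite{wang}.

The condition $p<2$ in (iii) is sharp. For $p=2$, Theorem~\ref{thm:lower}(a) gives a lower bound $K^c$ at a constant ratio $M/\eps$, already in dimension $O(\log K)$.

\section{Comparison to related methods}

\textbf{Comparison to adaptive and active-set methods.}\hspace{0.1in}
The nonconvex guarantees for SGD~\cite{ghadimi}, \textsc{AMSGrad}~\cite{zhou} and \textsc{OPT-AMSGrad}~\cite{wang} are polynomial in $L$ and $\Delta$. This includes the refinement in~\cite{zhou} for slowly growing cumulative gradients. We know of no earlier dimension-free polylogarithmic bound for the classes in Corollary~\ref{cor:two}. The use of an $\ell_1$ penalty to obtain sparsity~\cite{lasso} and the exchange of coordinates in an active set~\cite{ssz} are classical in convex problems. What we add is the seniority price and the compounding argument.

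\vspace{0.1in}
\textbf{Comparison to dimension-free lower bounds.}\hspace{0.1in}
The hard functions of~\cite{carmon,arjevani} have gradients of order $\sqrt{L\Delta}$, so they do not conflict with Theorem~\ref{thm:upper}. Kornowski's tight bound for Goldstein stationarity~\cite{kornowski} similarly requires the Lipschitz constant to be large. We borrow from~\cite{carmon} the principle of revealing one random direction per query. The idea of hiding a descent direction in a narrow cone, at a bounded Lipschitz cost, is due to Kornowski and Shamir~\cite{ks}. Lemma~\ref{lem:path} chains exponentially many such cones without letting the Lipschitz constant grow.

\vspace{0.1in}
\textbf{Comparison to results in fixed dimension.}\hspace{0.1in}
Trapping methods and the accompanying lower bounds~\cite{vavasis,bm,hz,fixed} do not treat the gradient bound as a separate parameter, and their rates are polynomial. A logarithmic rate is known in dimension one~\cite{chewi}. The slowly increasing tolerance in Algorithm~\ref{alg:search} follows these trapping methods. Theorem~\ref{thm:lower}(b) shows that the resulting power of $\log K$ must grow linearly with the dimension. The perpendicular corrugations in its proof come from Nash's $C^1$ embedding theorem~\cite{nash}, and the averaging that avoids a loss of derivatives is as in~\cite{cds}.

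\section{Conclusion}

With bounded sparse gradients, the polynomial dependence on $d$, $L$ and $\Delta$ in the guarantee for \textsc{OPT-AMSGrad} can be replaced by a power of $\log K$. That power is proportional to the effective sparsity, and no gradient predictor can lower its order. We have not determined the constant in the exponent. For $(\log K)^c<s<\log K$ and $M\ge C\eps$, our bounds on $\log Q$ may also differ by a factor $O(\log\log K)$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lem:search}}

Put $\mu_0=\kappa$ and $\Delta_0=\Delta$. We show by induction that
\begin{equation}\label{eq:inv}
\Phi_S(y_r)\le\Phi_S(z)+\mu_r\|z-y_r\|_1+\Delta_r\qquad\text{for all }z\in V_S .
\end{equation}
For $r=0$ this follows from $\Phi_S(y_0)\le f(0)$ and $\Phi_S\ge\inf f$.

Assume \eqref{eq:inv} for $r-1$. Then
$$\Psi_r(z)\ge\Psi_r(y_{r-1})+(\eta/n)\|z-y_{r-1}\|_1-2\Delta_r,$$
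so $\Psi_r$ attains its minimum over $V_S$ in the ball that is searched. In the $\ell_1$ norm, $\Psi_r$ is Lipschitz with constant $M+5\lambda\le2M$. Hence some candidate is within $\Delta_r/3$ of the minimum value. Each estimate has error at most $\alpha\cdot2n\Delta_r/\eta=\Delta_r/3$. Therefore $\Psi_r(y_r)\le\Psi_r(z)+\Delta_r$ for all $z\in V_S$, and the triangle inequality gives \eqref{eq:inv}. The case $r=n$ gives \eqref{eq:cert}.

The center is a candidate and its estimate is zero. Thus
$$\Phi_S(y_r)+(\mu_r-\alpha)\|y_r-y_{r-1}\|_1\le\Phi_S(y_{r-1}).$$
Since $\mu_r-\alpha\ge\kappa$, summing over $r$ gives \eqref{eq:rate}.\qed

\subsection{Counting the rounds}

Assume first that all estimates have the required accuracy. An output then satisfies $\|\nabla f(w)\|_\infty\le8\lambda$, and it remains to count the estimates.

Call one pass through the loop a \emph{round}, and call its index $j$ the \emph{level}. The initialization is a round of level $0$. A round of level $j$ leaves the first $j-1$ entries of $S$ unchanged. Write $\Phi$ for the current value of $\Phi_S(w)$. A move has \emph{rate} $\kappa$ if it decreases $\Phi$ by at least $\kappa$ times its $\ell_1$ length.

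We check by induction that $\Phi$ never increases and that every move in a round of level $j$ has rate $\kappa_j$. For \textsc{Search} this is \eqref{eq:rate}. Each round ends at a point satisfying \eqref{eq:cert} with slope $\kappa_j+\eta\le\lambda$.

\vspace{0.05in}
\textbf{Appending.} For a coordinate $i$ in the list, a step of length $\lambda/L$ against the sign of $\partial_if(w)$ changes $\Phi$ by at most
$$\big(-|\partial_if(w)|+\lambda/2+4\lambda\big)\lambda/L .$$
By \eqref{eq:cert}, every $i$ already in the list therefore has $|\partial_if(w)|<6\lambda$. The coordinate chosen in line~5 has $|\partial_if(w)|>6\lambda$, with the sign of $\hat g_i$. So it is new, and the step in line~5 decreases $\Phi$ by at least $\lambda^2/L$. This move has rate $\lambda$.

\vspace{0.05in}
\textbf{Deleting.} One of the $m+1$ listed coordinates has a derivative of size at most $\lambda$. So the one chosen in line~7 has $|\partial_if(w)|\le5\lambda/4$. Moving $w_i$ toward zero by $r=\min\{|w_i|,\lambda/L\}$ changes $\Phi$ by at most
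$$(5/4+1/2-3)\lambda r=-5\lambda r/4 .$$
By \eqref{eq:cert}, $r\le4\zeta/\lambda<\lambda/L$. Hence $r=|w_i|$, and setting $w_i=0$ is a move of rate $\lambda$. Removing $i$ from the list can only lower prices. This completes the induction.

\vspace{0.05in}
\textbf{Compounding.} Consider a deletion of level $j$. Let $(S',w')$ be the state at the end of the last round of level less than $j$. Let $(S,w)$ be the state after $w_i$ is set to zero and before $i$ is removed. Put
$$D=\Phi_{S'}(w')-\Phi_S(w).$$
All moves in between have rate $\kappa_j$, so $\|w-w'\|_1\le D/\kappa_j$. The preceding round appended a coordinate at level $m+1\ge j$, so $D\ge\lambda^2/L=4(m+1)\zeta$.

Let $\bar w$ keep only the first $j-1$ listed coordinates of $w$, and put $u=\|w-\bar w\|_1$. The lists $S$ and $S'$ agree in these positions. Thus $\bar w\in V_{S'}$ and $\Phi_{S'}(\bar w)\le\Phi_S(w)+Mu$. At $w'$, inequality \eqref{eq:cert} holds with slope at most $\kappa_j-\eta$. Taking $z=\bar w$ gives
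$$D\le Mu+(\kappa_j-\eta)\Big(u+\frac D{\kappa_j}\Big)+\zeta .$$
Since $\eta/\kappa_j=1/(2j)$, we obtain
$$2Mu\ge\frac D{2j}-\zeta\ge\frac D{4(m+1)} .$$
In particular $u>0$, so $j\le m$. Removing $i$ lowers the price of every younger coordinate by $2\eta$. It therefore decreases $\Phi$ by
$$2\eta u\ge\gamma D,\qquad \gamma:=\frac{\eta}{4(m+1)M}.$$

So each deletion of level $j$ multiplies the decrease since $(S',w')$ by at least $1+\gamma$. This decrease lies between $\lambda^2/L$ and $\Delta$. Also, at most one round appends at level $j$ before the next round of lower level. Hence at most
$$N_0=1+\frac{\log(L\Delta/\lambda^2)}{\log(1+\gamma)}$$
rounds of level $j$ occur without a round of lower level between them. By induction on the level, there are at most $(N_0+1)^{m+1}$ rounds.

A volume comparison bounds each candidate set by $(1+24nM/\eta)^{m+1}$, and a round uses $n$ of them. The number of estimates is therefore at most some
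$$Q_0=\Big(\frac{mM}\lambda\log\frac{L\Delta}{\lambda^2}\Big)^{O(m)} .$$

\textbf{Stochastic gradients.} For $U$ uniform on $[0,1]$, the variable $\langle g(y+U(z-y),\xi),z-y\rangle$ has mean $f(z)-f(y)$ and size at most $M\|z-y\|_1$. Average $\lceil3Q_0M^2/\alpha^2\rceil$ fresh samples for each difference and for each gradient. By Chebyshev's inequality and $\alpha\le\lambda/8$, each estimate fails with conditional probability at most $1/(3Q_0)$. Stop the run after $Q_0$ estimates. A union bound completes the proof.\qed

\section{Proofs of Auxiliary Lemmas}

We use one standard fact. If $\phi$ is $A$-Lipschitz on $\R^d$, its average over $\BB(x,\rho)$ is an $A$-Lipschitz function of $x$ whose gradient is $(dA/\rho)$-Lipschitz. Indeed, that gradient equals $(d/\rho)\,\EE[\phi(x+\rho U)U]$ for a uniform unit vector $U$.

We also fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-\frac34,\frac34]$, and has $|\chi'|\le8$.

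\subsection{Proof of Lemma~\ref{lem:path}}

Set
$$\theta=1/b,\quad B=4b^2,\quad \Lambda=16b^3,\quad \rho=\frac{\theta}{64\Lambda^2},\quad q=\lfloor k/8\rfloor,\quad T=b^q .$$
For $1\le j\le T$ let $h_j=B^v$, where $b^v$ is the largest power of $b$ dividing $j$. Let $u_1,\dots,u_T$ be independent and uniform among the unit vectors within angle $\pi/8$ of the first basis vector $e_1$. Starting from $a_0=0$, $V_0=0$ and $D_0=\R^k$, define
$$a_j=a_{j-1}+h_ju_j,\qquad V_j=V_{j-1}-h_j-\theta,\qquad D_j=\operatorname{conv}\big(\{a_{j-1}\}\cup\BB(a_j,\theta h_j)\big),$$
$$E_j(x)=V_j+\|x-a_j\|+\Lambda\dist(x,D_j),\qquad E=\min_{0\le j\le T}E_j .$$
Let $G(x)$ be the average of $E$ over $\BB(x,\rho)$.

Each $E_j$ is convex and Lipschitz with constant $\Lambda+1\le2\Lambda$. Its minimum is $E_j(a_j)=V_j$, and $E_j(a_{j-1})=V_{j-1}-\theta$. The total length $\sum_jh_j$ is at most $2B^q$. This gives the stated bounds on the gradient, smoothness and gap. It also gives $D_j\subset\BB(0,4B^q)$ and $V_j-\|a_j\|\ge-6B^q$ for $j\ge1$, whence
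\begin{equation}\label{eq:far}
E(x)=\|x\|\qquad\text{for }\|x\|\ge6B^q .
\end{equation}
We say that $j$ is \emph{active} at $y$ if $E_j(y)=E(y)$. We say that $x$ \emph{hits} $j$ if $x-a_{j-1}$ is nonzero and within angle $3\theta$ of $u_j$. Every point of $\BB(a_j,\theta h_j)$ hits $j$.

\vspace{0.05in}
\textbf{Step 1: growth away from the path.} We claim that
\begin{equation}\label{eq:growth}
\min_{i\le j}E_i(x)\le V_j+3B\|x-a_j\| .
\end{equation}
Let $r=\|x-a_j\|$, and let $v\ge0$ be the least integer with $\theta B^v\ge2r$. Let $i\ge0$ be the largest multiple of $b^v$ not exceeding $j$. Then
$$l:=\sum_{i<t\le j}h_t\le\sum_{0\le v'<v}b^{v-v'}B^{v'}\le\theta B^v/2 .$$
So $\|x-a_i\|\le\theta B^v$, which implies $x\in D_i$. Moreover $l\le Br$: if $v=0$ then $l=0$, and otherwise this follows from the minimality of $v$. Hence $E_i(x)\le V_j+(2+\theta)l+r\le V_j+3Br$.

\vspace{0.05in}
\textbf{Step 2: where a piece is active.} Suppose $j\ge1$ is active somewhere in $\BB(x,2\rho)$, and put $r=\|x-a_{j-1}\|$. We claim that either $r\le\theta/2$ or $x$ hits $j$. Since $8\Lambda\rho\le\theta$, \eqref{eq:growth} gives
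$$V_{j-1}-\theta-r+\Lambda\dist(x,D_j)\le E_j(x)\le V_{j-1}+3Br+\theta .$$
If $r>\theta/2$, it follows that $\dist(x,D_j)\le4Br/\Lambda=\theta r$. The set $D_j$ lies in the cone with apex $a_{j-1}$, axis $u_j$ and half-angle $\arcsin\theta$. So the angle between $x-a_{j-1}$ and $u_j$ is at most $2\arcsin\theta\le3\theta$, as claimed. In particular, if $j\ge2$, then $x$ hits $j$ or $j-1$.

\vspace{0.05in}
\textbf{Step 3: if $x$ does not hit $T$, then $\|\nabla G(x)\|\ge1/4$.} Let $\mathcal A$ be the set of indices active somewhere in $\BB(x,\rho)$, and let $j=\max\mathcal A$. We find a point $z$ such that
\begin{equation}\label{eq:common}
r:=\|x-z\|\ge\frac\theta{4\Lambda}\qquad\text{and}\qquad E_i(z)\le E_i(x)-\frac r2\quad\text{for all }i\in\mathcal A .
\end{equation}
This suffices. For $y\in\BB(x,\rho)$ and $i\in\mathcal A$, convexity gives, wherever the gradient exists,
$$\langle\nabla E_i(y),z-x\rangle\le E_i(y+z-x)-E_i(y)\le-r/2+4\Lambda\rho\le-r/4,$$
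and $\nabla G(x)$ is an average of such gradients.

Suppose $\mathcal A=\{j\}$, and take $z=a_j$. The second part of \eqref{eq:common} is clear. If the first part failed, then either $j=T$ and $x$ would hit $T$, or $j<T$ and $E_{j+1}(x)<V_j\le E_j(x)$. Both are excluded.

Suppose now that $\mathcal A$ also contains smaller indices, and take $z=a_{j-1}$. Consider $i\in\mathcal A$ with $i<j$.
\begin{itemize}
\item If $r\le\theta/2$, then $E_{j-1}\le V_{j-1}+\theta$ on $\BB(x,\rho)$. So no index below $j-1$ is active there. Thus $i=j-1$ and $E_i(x)=E_i(z)+r$.
\item If $r>\theta/2$, then $x$ hits $j$ by Step~2. Let $\mathcal K$ be the convex cone of half-angle $\pi/6$ about $e_1$. It contains $x-z$ and $z-a_i$, and any two of its vectors make an angle of at most $\pi/3$. Hence $\|x-a_i\|\ge\|z-a_i\|+r/2$. For $i\ge1$ and $y\in a_i+\mathcal K$, we have $\langle y-a_i,u_i\rangle\ge0$, and so $\dist(y,D_i)=(\|y-a_i\|-\theta h_i)_+$. For $i=0$ the distance is zero. In both cases $E_i(x)\ge E_i(z)+r/2$.
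\end{itemize}
For the index $j$ itself, compare with any such $i$, using $E_i(z)\ge V_{j-1}$:
$$E_j(x)\ge E_i(x)-4\Lambda\rho\ge V_{j-1}+r/2-\theta/2=E_j(z)+r/2+\theta/2 .$$
Since $E_j$ is $2\Lambda$-Lipschitz, this also gives $r\ge\theta/(4\Lambda)$. So \eqref{eq:common} holds.

\vspace{0.05in}
\textbf{Step 4: hardness.} Fix the random seed of the algorithm. Consider the run in which query $t$ is answered using $\min_{i\le t}E_i$ in place of $E$. In this run, query $t$ depends only on $u_1,\dots,u_{t-1}$. For $j\ge t$, the vector $u_j$ is independent of this query and of $a_{j-1}$. So the query hits $j$ with probability at most
$$\frac{\int_0^{3\theta}\sin^{k-2}\varphi\,d\varphi}{\int_0^{\pi/8}\sin^{k-2}\varphi\,d\varphi}\le\Big(\frac{3\theta}{\sin(\pi/8)}\Big)^{k-1}\le b^{-(k-1)/2}.$$
Outside an event of probability at most $T^2b^{-(k-1)/2}\le1/b$, no query $t\le T$ hits an index $j\ge t$. By Step~2, all answers then agree with those of $G$, so the two runs coincide. No query hits $T$, and Step~3 applies.\qed

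\subsection{Proof of Lemma~\ref{lem:wave}}

We keep the notation of the previous proof, and first give $G$ a quadratic tail. Let $R=8B^q$, and let $\bar G(x)$ be the average of $E+(\|\cdot\|-R)_+^2/(2R)$ over $\BB(x,\rho)$. The difference $\bar G-G$ is not random. We have $\nabla\bar G=\nabla G$ on $\BB(0,7B^q)$, and $\|\nabla\bar G\|\ge1/2$ outside this ball by \eqref{eq:far}. For $\|x\|\ge2R$, $\bar G(x)$ equals $\|x\|^2/(2R)$ plus a constant. So, for a suitable constant,
$$\beta(z)=\frac{\bar G(2Rz)}{4R}-\frac{\|z\|^2}2-\text{const}$$
vanishes outside the unit ball. It satisfies $\|\nabla\beta\|\le\Lambda$ and $|\beta|\le\Lambda$, and
$$z+\nabla\beta(z)=\tfrac12\nabla\bar G(2Rz).$$

Let $\phi$ be the periodic function with $\phi(0)=0$ and $\phi'(t)=(-1)^i(t-2i\Lambda)$ for $|t-2i\Lambda|\le\Lambda$, $i\in\mathbb Z$. Start from $\sum_{i=1}^{2k}\phi(y_i)$. On each cube of side $2\Lambda$ centered in $2\Lambda\mathbb Z^{2k}$, this is a constant plus half a signed sum of squares of the centered coordinates. By a fixed rule, choose $k$ of these coordinates with a common sign $\varsigma$. Call them $z$, and call the others $z'$. On this cube add
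$$\varsigma\,\beta(z)\,\chi(\|z'\|/\Lambda),$$
which vanishes within distance $\Lambda/4$ of the boundary. Denote the resulting function by $\Gamma_0$.

If $\|z'\|>\Lambda/2$, then $\|\nabla_{z'}\Gamma_0\|\ge\Lambda/2-8>1$. Otherwise $\nabla_z\Gamma_0=\varsigma(z+\nabla\beta(z))$. Hence $\|\nabla\Gamma_0(y)\|<1/8$ implies $\|\nabla G(2Rz)\|<1/4$. Moreover, a $\rho/(2R)$-query to $\Gamma_0$ at $y$ can be answered with one $\rho$-query to $G$ at $2Rz$. So $\Gamma_0$ is $(T,\rho/(2R),1/8)$-hard.

Finally, $\|\nabla\Gamma_0\|\le\sqrt{2k}\,\Lambda+\Lambda+8\le2\sqrt k\,\Lambda$. Set $\Gamma=\Gamma_0/(2\sqrt k\,\Lambda)$. The threshold becomes $1/(256\sqrt k\,b^3)\ge b^{-4}$. The supremum of $|\Gamma|$, its smoothness constant and $2R/\rho$ are all at most some $J=b^{O(k)}$.\qed

\subsection{Proof of Lemma~\ref{lem:amplify}}

Take $\Gamma$ and $J$ from Lemma~\ref{lem:wave}, and set
$$d=8k,\qquad\delta=b^{-4},\qquad \sigma=\delta/100,\qquad\tau=\delta^8,\qquad N=2\lceil8/(\sigma\delta)^2\rceil=O(\delta^{-4}).$$
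Since $b\ge100k$ and $k\ge C$, we may take $\delta$ below any absolute constant.

Split $\R^d$ into four blocks of $2k$ coordinates, indexed by $\{0,1\}^2$. Let $P_{i,j}:\R^d\to\R^{2k}$ select the block $(i\bmod2,\ j\bmod2)$. Let $W_i$ be the span of the two blocks with first index $i\bmod 2$, so that $W_{i+1}=W_i^\perp$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[\delta/2,1.1]$ and vanishes outside $[\delta/4,1.2]$, with $\psi'=O(1/\delta)$ and $\psi''=O(1/\delta^2)$.

\vspace{0.05in}
\textbf{Step 1: construction.} We define $f_0,\dots,f_N$ such that $\|\nabla f_i\|\le2$ and $\nabla f_i$ is $L_i$-Lipschitz, for deterministic numbers $L_i$. Start with $f_0=\Gamma\circ P_{0,0}$ and $L_0=J$. Given $f_i$, let $\nu(x)$ be the average of $\nabla f_i$ over $\BB(x,\tau/L_i)$. Then $\|\nu-\nabla f_i\|\le\tau$, $\|D\nu\|\le L_i$, and $D\nu$ is $(dL_i^2/\tau)$-Lipschitz. Put $l=\tau^2/L_i$ and $h=\tau l/J$. For $j\in\mathbb Z$ define
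$$A_j=\psi(\|\nu\|)\,\chi(f_i/l-j),\qquad \pi_j(x)=x-(f_i(x)-jl)\frac{\nu(x)}{\|\nu(x)\|^2},\qquad y_{i,j}=\frac{P_{i,j}\pi_j}{h}.$$
The map $\pi_j$ approximately projects onto the level set $\{f_i=jl\}$. Set
$$f_{i+1}=f_i+\sigma h\sum_{j\in\mathbb Z}A_j\,\Gamma(y_{i,j}),$$
where a term is zero if $A_j=0$. At any point at most two of the $A_j$ are nonzero, and their indices are consecutive. We take $F=f_N$.

\vspace{0.05in}
\textbf{Step 2: derivatives.} The support of $A_j$ lies in the open set
$$\Omega_j=\{\|\nu\|>\delta/8,\ |f_i-jl|<2l\}.$$
Write $\iota(v)=v/\|v\|^2$, whose $r$th derivative is $O(\|v\|^{-r-1})$ for $r\le2$. On $\Omega_j$, let $\Pi_i=I-\iota(\nabla f_i)\nabla f_i^\top$ be the orthogonal projection onto $(\nabla f_i)^\perp$. There
$$D\pi_j=I-\iota(\nu)\nabla f_i^\top-(f_i-jl)\,D(\iota\circ\nu)=\Pi_i+O(\tau/\delta^2).$$
Also $\nabla A_j=O(L_i/\delta+1/l)=O(1/l)$, so $h\,\Gamma\,\nabla A_j=O(\tau)$. Therefore
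\begin{equation}\label{eq:step}
\nabla f_{i+1}=\nabla f_i+\sigma\,\Pi_i\omega_i+O(\delta^7),\qquad \omega_i:=\sum_jA_jP_{i,j}^\top\nabla\Gamma(y_{i,j})\in W_i ,
\end{equation}
with $\|\omega_i\|\le\sqrt2$. Outside the supports of the $A_j$, the gradient does not change and we read $\Pi_i\omega_i$ as $0$. On these supports $\|\nabla f_i\|\le1.2+\tau$. Hence $\|\nabla f_{i+1}\|\le2$ everywhere.

Almost everywhere on $\Omega_j$, the second derivatives satisfy
\begin{align*}
D^2A_j&=O\Big(\frac{L_i^2}{\delta^2}+\frac{dL_i^2}{\tau\delta}+\frac{L_i}{\delta l}+\frac1{l^2}\Big)=O(d/l^2),\\
D^2\pi_j&=O\Big(\frac{L_i}{\delta^2}+\frac{lL_i^2}{\delta^3}+\frac{l\,dL_i^2}{\tau\delta^2}\Big)=O(d/l).
\end{align*}
So $\nabla f_{i+1}$ is Lipschitz with constant $L_i+O(hJd/l^2+J/h+d/l)=O(dJ/h)$. For a large absolute constant $C_1$, we may thus set
$$L_{i+1}=C_1dJ/h=C_1dJ^2\tau^{-3}L_i=b^{O(k)}L_i .$$
Moreover $|f_{i+1}-f_i|\le\tau$, so $|F|\le J+1$. The logarithm of the product of the smoothness constant and the gap of $F$ is at most $O(Nk\log b)=O(b^{17}\log b)\le b^{18}$.

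\vspace{0.05in}
\textbf{Step 3: the gradient grows.} Call $x$ \emph{ordinary} if $\|\nabla\Gamma\|\ge\delta$ at $P_{0,0}x$ and at every $y_{i,j}(x)$ whose coefficient $A_j(x)$ is nonzero. We claim that $\|\nabla F(x)\|>1$ for ordinary $x$.

Suppose not, and write $v_i=\nabla f_i(x)$. By \eqref{eq:step} and orthogonality,
\begin{equation}\label{eq:pyth}
\|v_{i+1}\|^2=\|v_i\|^2+\sigma^2\|\Pi_i\omega_i\|^2+O(\delta^7).
\end{equation}
The errors sum to $O(\delta^3)$. Since $\|v_0\|\ge\delta$ and $\|v_N\|\le1$, we get $0.9\delta\le\|v_i\|\le1.05$ for all $i$. So at every stage $\psi(\|\nu(x)\|)=1$, and some $A_j(x)$ equals $1$. Consecutive values of $j$ use orthogonal blocks, which gives $\|\omega_i\|\ge\delta$.

Let $t_i$ be the length of the projection of $v_i/\|v_i\|$ onto $W_i^\perp$. As $\omega_i\in W_i$, we have $\|\Pi_i\omega_i\|\ge t_i\delta$. By \eqref{eq:step}, $\|v_{i+1}-v_i\|\le2\sigma$, so consecutive unit vectors differ by less than $0.05$. Since $W_{i+1}^\perp=W_i$, if $t_i<1/2$ then $t_{i+1}\ge\sqrt3/2-0.05>1/2$. Thus at least $N/2$ stages contribute at least $\sigma^2\delta^2/4$ each to \eqref{eq:pyth}. This gives $\|v_N\|^2\ge2-O(\delta^3)$, a contradiction.

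\vspace{0.05in}
\textbf{Step 4: simulation.} We show that $2i+1$ queries of radius $1/J$ to $\Gamma$ determine $f_i$ on $\BB(x,1/L_i)$. For $i=0$, query at $P_{0,0}x$.

Assume the claim for $i$. Since $1/L_{i+1}+\tau/L_i<1/L_i$, both $f_i$ and $\nu$ are known on $\BB(x,1/L_{i+1})$. On this ball $\nu$ varies by at most $\tau$, and $f_i$ by at most $l/100$. So at most two $A_j$ are not identically zero there, and for each of them the ball lies in $\Omega_j$. The map $\pi_j$ is then $2$-Lipschitz on the ball, so $y_{i,j}$ stays within $2/(hL_{i+1})\le1/J$ of $y_{i,j}(x)$. Queries at these points determine $f_{i+1}$ on the ball.

Thus an exact query to $F$ at $x$ costs at most $2N+1\le b^{17}$ queries to $\Gamma$. These include all the points in the definition of ``ordinary''. By Lemma~\ref{lem:wave}, with probability at least $0.9$ the first $b^{\lfloor k/8\rfloor-17}$ queries to $F$ are all ordinary. Step~3 completes the proof.\qed

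\section{Proof of Theorem~\ref{thm:lower}}

Replacing $f(w)$ by $t_1f(t_2w)$, and rescaling the accuracy with the gradient, preserves $M/\eps$ and $L\Delta/\eps^2$. So it suffices to find a hard instance for which these two ratios are at most the prescribed ones. Adding unused coordinates does not help an algorithm. An algorithm that fails with probability at least $0.9$ on a random function does so on some realization.

(a) In Lemma~\ref{lem:path}, take accuracy $1/5$. The two ratios are at most $b^4$ and $b^{C_2k}$, for an absolute constant $C_2$. Choose
$$k=\min\Big\{d,\Big\lfloor\frac{\log K}{C_2\log200}\Big\rfloor\Big\},\qquad b=\Big\lfloor\min\big\{(M/\eps)^{1/4},\,K^{1/(C_2k)}\big\}\Big\rfloor .$$
The hypotheses give $k\ge8$ and $b\ge200$. If $k=d$, then $b^k\ge\min\{(M/\eps)^{d/8},K^{1/(2C_2)}\}$. Otherwise $b^k\ge200^k\ge K^{1/(2C_2)}$. The claim follows from $Q\ge b^{\lfloor k/8\rfloor}\ge b^{k/16}$.

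(b) Choose $k=\lfloor d/8\rfloor$ and $b=\lfloor(\log K)^{1/18}\rfloor$. The hypotheses allow us to apply Lemma~\ref{lem:amplify}. At accuracy $1$, the two ratios are at most $2$ and $K$. Hence $Q\ge b^{\lfloor k/8\rfloor-17}\ge(\log K)^{cd}$.\qed

\section{Proofs of Corollaries~\ref{cor:one} and~\ref{cor:two}}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Gradient descent uses $O(K)$ queries. Theorem~\ref{thm:upper} with $m=s$ and $\lambda=\eps/(8\sqrt s)$ finds an $\eps$-stationary point with $((M/\eps)\log K)^{O(s)}$ queries, because $s\le\log K$.

Every function on $\R^s$ has $s$-sparse gradients. The lower bound therefore follows from Theorem~\ref{thm:lower} with $d=s$. Use part~(b) if $M/\eps\le\log K$, and part~(a) otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
\textbf{Upper bounds.} Apply Theorem~\ref{thm:upper} with the following parameters.
\begin{itemize}
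\item[(i)] Take $\lambda=\eps/(8\sqrt s)$ and $m=s$.
\item[(ii)] Here $\|\nabla f\|_1\le\sqrt s\,M$. Take $\lambda=\eps^2/(8\sqrt s\,M)$ and $m=\lceil8m_*\rceil$, and use $\|v\|^2\le\|v\|_1\|v\|_\infty$.
\item[(iii)] Define $\lambda$ by $M^p(8\lambda)^{2-p}=\eps^2$, and take $m=\lceil(M/\lambda)^p\rceil=\lceil8^pm_*\rceil$. Use $\|v\|^2\le\|v\|_p^p\|v\|_\infty^{2-p}$.
\item[(iv)] Take $\lambda=\eps/8$ and $m=\lceil64m_*\rceil$.
\end{itemize}
In each case $m=O(m_*)$, and the base of the power in Theorem~\ref{thm:upper} is $(\log K)^{O(1)}$.

\textbf{Lower bounds.} For (i)--(iii), use the instance of Theorem~\ref{thm:lower}(b) with gradient bound $2\eps$.
\begin{itemize}
\item[(i)] Take $d=s$.
\item[(ii)] Take $d=s\lfloor M^2/(4\eps^2)\rfloor$, and split the coordinates into blocks of size $s$. The oracle picks a block of $\nabla f(w)$ with probability proportional to its norm, and returns that block divided by this probability. It returns $0$ if $\nabla f(w)=0$. This oracle is unbiased and $s$-sparse, and its norm is at most $2\eps\sqrt{d/s}\le M$. It can be simulated from the exact oracle.
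\item[(iii)] Take $d=\lfloor(M/(2\eps))^{2p/(2-p)}\rfloor$. Then $\|\nabla f\|_p\le2\eps\,d^{1/p-1/2}\le M$.
\item[(iv)] Apply Theorem~\ref{thm:lower}(b) with accuracy $M/2$ and $d=\lfloor M^2/(4\eps^2)\rfloor$. A point with $\|\nabla f\|_\infty\le\eps$ has $\|\nabla f\|\le M/2$, and $\log(4L\Delta/M^2)\ge\frac12\log K$.
\end{itemize}
In each case $d=\Theta(m_*)$, which completes the proof.
\end{proof}

\end{document}
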